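# Instance Optimal Behavior Cloning via Rehearsal

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator makes imitation learning easier. With horizon $H$ and $N$ demonstrations, tabular behavior cloning can lose $H^2/N$, while replay estimation, which solves a moment-matching problem in the simulator, loses only $H^{3/2}/N$. We prove that, up to a factor of two, the entire statistical advantage of a simulator can be stored in a *tie-breaking rule*.

Fix any MDP, any reward class, any finite class of deterministic policies, and any imitation algorithm with full knowledge of the dynamics. There is a ranking of the policies such that returning the first one consistent with the demonstrations has at most twice that algorithm's expected moment gap. This holds for every expert in the class, at the same sample size, and the constant two is sharp. With an arbitrarily small additive term, the result extends to infinite classes and stochastic experts.

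A ranking within a factor of two of the minimax risk *of the given MDP* can be found, to any additive accuracy, by *rehearsal*: repeatedly move the policy that is cloned worst to the front. Rehearsal uses no demonstrations. Its number of rollouts is independent of the state space and polynomial in the size of the policy class, and polynomial dependence is unavoidable. In particular, cloning itself attains the $H^{3/2}/N$ rate, including under function approximation with no margin condition. On some MDPs it beats replay estimation by a power of $H$.

## 1 Introduction

An online imitation learner has two resources: $N$ demonstrations of an expert $\pi^E$, and a simulator. It does not observe the reward, but it knows a class $\mathcal F$ containing it. It therefore tries to minimize the *moment gap*

$$
d(\pi,\pi^E)=\sup_{f\in\mathcal F}\big|J_f(\pi)-J_f(\pi^E)\big|,\qquad J_f(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^H f_t(s_t,a_t)\Big]. \tag{1}
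$$

Behavior cloning (BC) returns a policy that agrees with the demonstrations and ignores the simulator. In tabular MDPs it can lose $|\mathcal S|H^2/N$ (Ross & Bagnell, 2010; Rajaraman et al., 2020). Moment matching (MM) searches the simulator for a policy with the empirical moments of the demonstrations, and can lose $H/\sqrt N$ (Swamy et al., 2022). Mimic-MD (Rajaraman et al., 2020) and its generalization, replay estimation (RE; Swamy et al., 2022), improve the moment estimates before matching them. They attain $|\mathcal S|H^{3/2}/N$, which has the best possible worst-case dependence on $H$ and $N$ (Rajaraman et al., 2021).

Swamy et al. (2022) sought one algorithm that improves on both BC and MM, and a way for classification-based methods to profit from the environment. Their optimality guarantee is a worst case over MDPs, as is the later comparison of offline and online imitation by Foster et al. (2024). Variance-dependent bounds (Li et al., 2026) adapt to some features of an instance but are not known to be optimal on each one. A learner who holds a simulator, however, faces one particular MDP. We therefore ask: *what is the best use of a given simulator, and does it require anything beyond cloning?*

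Our answer is that cloning suffices. Many policies usually fit the demonstrations, and the definition of BC leaves the choice among them open. We make this choice by a ranking, built in the simulator before any demonstration is collected. The key observation is that ***promoting a badly cloned policy makes progress toward every much better algorithm at once, including algorithms that we do not know.*** We make three contributions.

1. We prove that every imitation algorithm is matched within a factor of two, expert by expert, by BC with a fixed ranking (Theorem 1). One ranking can also serve many sample sizes and many environments, at a logarithmic cost in data (Theorem 2).
2. We deduce that BC attains the $H^{3/2}/N$ rate for classes of finite Natarajan dimension, without a margin condition or a parameter estimation oracle (Corollary 1). We also give an MDP on which it is polynomially better than stepwise BC, MM and RE simultaneously (Proposition 1).
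3. We give an algorithm that finds an instance optimal ranking from rollouts alone, and that estimates the minimax risk of the simulator within a factor of two (Theorem 3). Its polynomial dependence on the number of policies is necessary (Theorem 4).

The closest earlier result concerns supervised learning with a known input distribution (Benedek & Itai, 1991). For finite domains and label sets, Asilis et al. (2025) obtain an optimal proper learner from a *distributional* regularizer, which scores distributions over hypotheses and returns a randomized predictor. They conjecture that this extends to more general spaces. For $H=1$, our theorem gives an ordinary deterministic regularizer, a guarantee for each target separately, and an extension to arbitrary domains with finitely many labels. Competing with learners who know the input distribution is also studied by Darnstädt & Simon (2011) and Dughmi & Pour (2026).

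Training an imitator on simulated experts is an established practice (Duan et al., 2017; Lee et al., 2023). Our update is the move-to-front rule, known from list maintenance (Sleator & Tarjan, 1985). Our exchange argument resembles those for median orders of tournaments (Havet & Thomassé, 2000).

## 2 The Ranked Cloner

We start with a variant of the four-state example of Rajaraman et al. (2021). Let $1\le k\le n\le N/2$ and $H=2n$. The MDP $\mathsf M_{n,k}$ has states $o,z,s_+,s_-$ and actions $\pm1$.

- The initial state is $z$ with probability $1/N$, and is $o$ otherwise.
- At times $t<n$, state $o$ moves to $z$ with probability $1/(N-t)$. Otherwise it stays at $o$.
- At times $t\le k$, action $\pm1$ at $z$ leads to $s_\pm$. At later times, a fair coin chooses between $s_+$ and $s_-$.
- The states $s_\pm$ are absorbing.

An episode thus visits $z$ at most once, and does so at each time $t\le n$ with probability exactly $1/N$. The policies are the sequences $u\in\{\pm1\}^n$ of actions at $z$, and they play $+1$ elsewhere.

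Let $g=\mathbb 1_{s_+}-\mathbb 1_{s_-}$. The allowed moments are $f_t=0$ for $t\le n$ and $f_t=\pm g$ for $t>n$. Then

$$
d(u,u')=n\,|G(u)-G(u')|,\qquad G(u)=\frac1N\sum_{t\le k}u_t. \tag{2}
$$

**Suboptimality of Stepwise Cloning.** A constant fraction of the $k$ relevant actions never appear in the data. Suppose BC breaks ties separately at each time, using a fixed default action. Some expert then makes all of its errors point in the same direction, and the gap is of order $Hk/N$.

**Suboptimality of Matching and Replay.** The coin flips after time $k$ add noise of order $\sqrt n/N$ to the empirical moments. Replay does not remove this noise, because a constant fraction of the flips occur at state-time pairs missing from its training data. When $k\le\sqrt n$, both MM and RE can change most of their $k$ actions to fit the noise. Their gap is again of order $Hk/N$.

**Ranking.** Now set $u_0=1$ and rank policies lexicographically by their switch indicators $\mathbb 1(u_t\ne u_{t-1})$. The first consistent policy $\hat u$ repeats its previous action whenever the expert's action is unknown.

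For this illustration, take a Poisson$(N)$ number of demonstrations. The indicators $I_t$ that $z$ is seen at time $t$ are then independent, with mean $p=1-1/e$. Put $\Delta_t=u_t-\hat u_{t-1}$, which depends only on $I_1,\dots,I_{t-1}$. Since $I_t\Delta_t=\hat u_t-\hat u_{t-1}$,

$$
\sum_{t\le k}(u_t-\hat u_t)=\sum_{t\le k}\Big(1-\frac{I_t}{p}\Big)\Delta_t+\frac{1-p}{p}\,(\hat u_k-\hat u_0).
$$

The right side is a martingale with bounded increments, plus a bounded term. The expected gap is therefore $O(H\sqrt k/N)$ for *every* expert. The ranking may still make order $k$ mistakes, but it causes them to cancel.

**Beyond the Example.** In general, actions determine which later states are seen, and the policy class couples different states. A ranking is also a restrictive object: if it prefers one policy to another, it must do so on every dataset. We show next that this restriction never costs more than a factor of two.

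## 3 Theoretical Analysis

All proofs are in Appendix A.

**Notation.** The state space $\mathcal S$ is any measurable space and the action set $\mathcal A$ is finite. The initial distribution and the transitions are together denoted $P$. Transitions and policies may depend on time.

The moment class is $\mathcal F=\bigoplus_t\mathcal F_t$, where each $\mathcal F_t$ is symmetric and its members are bounded by $1$ in absolute value. Hence $d\le 2H$, and $d$ bounds the imitation gap for every reward in $\mathcal F$. We write $F_{\max}=\max_t|\mathcal F_t|$. All suprema and learning rules are assumed measurable, and $\lesssim,\gtrsim$ hide absolute constants.

The expert belongs to a known class $\Pi$. We write $D\sim\pi$ for a dataset of $N$ independent rollouts of $\pi$.

**Ranked behavior cloning.** Let $\Lambda$ be a finite list of policies from $\Pi$. The rule $\mathrm{BC}_\Lambda(D)$ returns the first entry whose actions at all demonstrated states agree with $D$. A stochastic entry draws these actions independently. If no entry agrees, the output is arbitrary.

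A *ranking* is a list containing each member of a finite deterministic class exactly once. With a ranking, $\mathrm{BC}_\Lambda$ is ordinary $0$-$1$ loss cloning with a fixed tie-breaking rule. Its risk is

$$
\mathrm{Risk}(\Lambda,\pi)=\mathbb E_{D\sim\pi}\,d\big(\mathrm{BC}_\Lambda(D),\pi\big).
$$

**The benchmark.** An *estimator* maps $D$ to a function $\widehat E:\mathcal F\to[-H,H]$. It may be randomized and may depend on $P$ in any way. Define

$$
\|\widehat E-J(\pi)\|=\sup_{f\in\mathcal F}|\widehat E(f)-J_f(\pi)|,\qquad \mathrm{Err}(\widehat E,\pi)=\mathbb E_{D\sim\pi}\|\widehat E-J(\pi)\|,
$$

$$
\mathfrak M_N(P)=\inf_{\widehat E}\ \sup_{\pi\in\Pi}\ \mathrm{Err}(\widehat E,\pi).
$$

An imitation algorithm with output $\hat\pi$ defines the estimator $\widehat E(f)=J_f(\hat\pi)$, whose error equals the algorithm's expected moment gap. So no algorithm has worst-case expected gap below $\mathfrak M_N(P)$ on this MDP, even with unlimited simulation and with outputs outside $\Pi$. The example of Section 2 shows that standard methods can be far from this benchmark.

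**Proposition 1.** *Consider $\mathsf M_{n,k}$ with $N$ even.*

*(a) The minimax risk satisfies $\mathfrak M_N\le n\sqrt k/N$.*

*(b) BC with any fixed default actions has expected gap at least $nk/(4N)$ on some expert.*

*(c) Suppose $k\le\sqrt n$ and $n$ exceeds an absolute constant. Then MM and RE have expected gap $\gtrsim nk/N$ on some expert. Here RE uses the tabular membership oracle, an even data split and unlimited replay.*

With $k=\lfloor\sqrt n\rfloor$, all three methods lose order $H^{3/2}/N$, while $\mathfrak M_N\lesssim H^{5/4}/N$.

### 3.1 Cloning Matches Every Algorithm

**Theorem 1.** *Fix $P$, $\mathcal F$, $N$ and any estimator $\widehat E$.*

*(a) If $\Pi$ is a finite class of deterministic policies, there is a ranking $\Lambda$ such that*

$$
\mathrm{Risk}(\Lambda,\pi)\le 2\,\mathrm{Err}(\widehat E,\pi)\qquad\text{for every }\pi\in\Pi.
$$

*In particular, some ranking has worst-case risk at most $2\mathfrak M_N(P)$. The constant $2$ cannot be lowered.*

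*(b) If $\Pi$ is any class of deterministic or stochastic policies and $\eta>0$, there is a finite list $\Lambda$ such that*

$$
\mathrm{Risk}(\Lambda,\pi)\le 2\,\mathrm{Err}(\widehat E,\pi)+\eta\qquad\text{for every }\pi\in\Pi.
$$

The standard analysis of moment matching also pays a factor of two to turn an estimate into a policy (Yatracos, 1985; Rajaraman et al., 2021). Theorem 1 obtains the same bound with a rule that, once the demonstrations arrive, neither forms the estimate nor consults the simulator.

**Remark 1.** There is also a tail version. For any $\epsilon\ge0$, in setting (a), some ranking satisfies

$$
\Pr_{D\sim\pi}\big(d(\mathrm{BC}_\Lambda(D),\pi)>2\epsilon\big)\le 2\Pr_{D\sim\pi}\big(\|\widehat E-J(\pi)\|>\epsilon\big)\qquad\text{for every }\pi\in\Pi.
$$

The proof of Theorem 1 uses only boundedness and the triangle inequality. Against competitors that output policies, $d$ may therefore be replaced by any bounded pseudometric, such as the Hellinger distance between trajectory laws.

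**Remark 2.** The $H^2/N$ lower bound for offline learners does not apply, because the ranking depends on $P$. On the other hand, every guarantee that holds for all consistent cloners still applies. A ranking built in an inaccurate simulator therefore retains the usual BC bound.

The list in Theorem 1 is specific to one MDP and one sample size. Both restrictions can be relaxed.

**Theorem 2.** *Let $\Pi$ be any policy class, and let $\mathbf P$ be a finite set of MDPs with common $\mathcal S$, $\mathcal A$ and $H$. Fix $N_{\max}\ge1$, $\delta\in(0,1)$ and $\xi>0$, and put*

$$
b=\lceil 8\log(3|\mathbf P|N_{\max}/\delta)\rceil.
$$

*There is a single finite list $\Lambda$ with the following property. For every $P\in\mathbf P$ and every expert $\pi\in\Pi$, with probability at least $1-\delta$,*

$$
d_P\big(\mathrm{BC}_\Lambda(D_N),\pi\big)\le 8\,\mathfrak M_{\lfloor N/b\rfloor}(P)+\xi\qquad\text{for all }b\le N\le N_{\max}.
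$$

*Here $D_N$ consists of the first $N$ demonstrations, and $d_P$ is the moment gap in $P$.*

The cloner is not told which MDP it is in, although the benchmark is.

## 4 Function Approximation: Reduction to Generalization Error

Swamy et al. (2022) bound the gap of RE under a Lipschitz parameterization, a margin condition, and an oracle that recovers the expert's parameter. They ask whether a bound on generalization error could replace parameter recovery. They also propose the average Natarajan dimension, multiplied by $\log F_{\max}$, as the relevant complexity.

By Theorem 1, an upper bound for BC requires only that a good estimator exist. That estimator may use the transition kernel freely, since it is never run.

**Corollary 1.** *Let $N$ be even, and let $\Pi=\Pi_1\times\dots\times\Pi_H$ be a class of deterministic policies.*

*(a) If $\mathcal S$ is finite, then for every $P$ and $\mathcal F$ some ranking satisfies*

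$$
\sup_{\pi\in\Pi}\mathrm{Risk}(\Lambda,\pi)\lesssim\min\Big\{\frac{|\mathcal S|H^{3/2}}{N},\ H\sqrt{\frac{|\mathcal S|}{N}}\Big\}.
$$

*(b) Suppose that each $\Pi_t$ has a learning rule whose expected $0$-$1$ error from $N/2$ realizable examples is at most $\mathcal E_t$ under every input distribution. Then for every $P$ and $\mathcal F$ some finite list satisfies*

$$
\sup_{\pi\in\Pi}\mathrm{Risk}(\Lambda,\pi)\lesssim H^{3/2}\sqrt{\frac{\log(2F_{\max})}{N}\cdot\frac{\sum_t\mathcal E_t}{H}}+\frac{H\log(2F_{\max})}{N}.
$$

If $\Pi_t$ has Natarajan dimension $\mathfrak n_t\ge1$, one may take $\mathcal E_t\lesssim\mathfrak n_t\log(N|\mathcal A|)/N$ (Daniely et al., 2015). The first term in (b) then becomes

$$
\widetilde O\bigg(\frac{H^{3/2}}{N}\sqrt{\log(2F_{\max})\cdot\frac{\sum_t\mathfrak n_t}{H}}\bigg).
$$

This is the rate they proposed. It needs none of the three conditions above, and it is attained by cloning.

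## 5 The Rehearsal Algorithm

The ranking in Theorem 1 is defined using a competitor, and the best competitor for a given MDP is unknown. The following lemma removes the need to know it.

**Lemma 1.** *Let $\Pi$ be a finite deterministic class and let $\pi_1,\dots,\pi_T\in\Pi$ be any sequence. Start from any ranking $\Lambda_1$, and obtain $\Lambda_{j+1}$ from $\Lambda_j$ by moving $\pi_j$ to the front. Then, for every estimator $\widehat E$,*

$$
\sum_{j=1}^T\mathrm{Risk}(\Lambda_j,\pi_j)\le 2\sum_{j=1}^T\mathrm{Err}(\widehat E,\pi_j)+2H|\Pi|.
$$

The update does not involve $\widehat E$. So we can always promote the policy that is currently cloned worst, and compare with a near-optimal estimator in the analysis alone.

> **Algorithm 1: Rehearsal**
>
> **Input:** finite deterministic class $\Pi$, finite moment class $\mathcal F$, simulator, sample size $N$, integers $K$ and $T$.
>
> 1. Roll out each $\pi\in\Pi$ a total of $KN$ times. Split its rollouts into mock datasets $D_{\pi,1},\dots,D_{\pi,K}$ of size $N$.
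> 2. Define $\tilde d$ as in (1), using each policy's empirical moments.
> 3. Define $\widetilde R(\Lambda,\pi)=\frac1K\sum_{i=1}^K\tilde d\big(\mathrm{BC}_\Lambda(D_{\pi,i}),\pi\big)$.
> 4. Start from any ranking $\Lambda_1$. For $j=1,\dots,T$, choose $\pi_j\in\arg\max_\pi\widetilde R(\Lambda_j,\pi)$ and move it to the front to obtain $\Lambda_{j+1}$.
>
> **Output:** the ranking $\widehat\Lambda=\Lambda_j$ with the smallest value of $\widetilde R(\Lambda_j,\pi_j)$, together with that value $\widehat R$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Given $\eta>0$ and $\delta\in(0,1)$, run Algorithm 1 with*

$$
T=\Big\lceil\frac{4H|\Pi|}{\eta}\Big\rceil,\qquad K=\Big\lceil\frac{CH^2}{\eta^2}\Big(|\Pi|\log(2|\Pi|)+\log\frac{F_{\max}H}{\delta}\Big)\Big\rceil.
$$

*Then on every MDP $P$, with probability at least $1-\delta$,*

$$
\max_{\pi\in\Pi}\mathrm{Risk}(\widehat\Lambda,\pi)\le2\mathfrak M_N(P)+\eta
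\qquad\text{and}\qquad
\mathfrak M_N(P)-\eta\le\widehat R\le2\mathfrak M_N(P)+\eta.
$$

Rehearsal needs no resets, transition probabilities or membership oracle. Its running time is polynomial in $|\Pi|$, $F_{\max}$, $H$, $N$, $1/\eta$ and $\log(1/\delta)$. The value $\widehat R$ tells the user approximately what any method could guarantee with $N$ demonstrations, before any are collected.

One would prefer a cost polynomial in $\log|\Pi|$. No instance optimal method has such a cost, even if it interacts after seeing the demonstrations.

**Theorem 4.** *Fix $C\ge1$ and integers $k>256C^2$, $h\ge1$ and $N\ge k$. There are a family of two-action MDPs with horizon $h+1$, a deterministic class of size $|\Pi|=2^{hk}$, and a moment class with $F_{\max}=2$, with the following property.*

*Suppose an algorithm has expected gap at most $C(\mathfrak M_N(P)+1/N)$ for every $P$ in the family and every expert in $\Pi$. Then it makes at least $\frac12|\Pi|^{1/k}$ simulator queries in the worst case. This holds even if it may adaptively query any state-action pair after seeing the demonstrations.*

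## 6 Discussion and open problems

For a realizable expert, using the simulator after the demonstrations arrive reduces the expected moment gap by at most a factor of two, compared with using it beforehand to rank the policies. The statistical weakness of BC relative to these online methods lies in how it breaks ties.

**Scope of the guarantee.** Our optimality statements concern the moment gap (1), which is the quantity controlled in the analyses of MM and RE. The signed expected gap for one fixed reward is a weaker criterion, and we do not claim optimality for it. The competitors do not query the expert.

Realizability also matters. An expert outside $\Pi$ may disagree equally with every policy in the class. Tie-breaking then cannot use the data, while moment matching still can. Zhang et al. (2026) study related benefits of interaction under misspecification.

**Computing a ranking efficiently.** Our results are statistical. A tabular class has $|\mathcal A|^{|\mathcal S|H}$ members, so Algorithm 1 is not efficient there. It also forgoes the help that demonstrations give to exploration (Swamy et al., 2023). Theorem 4 rules out a general remedy, but the ranking in Section 2 is simple and fast. It remains open whether every tabular MDP admits a ranking that attains Corollary 1(a) and whose first consistent policy can be found in polynomial time.

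## A Proofs

### A.1 The promotion identity

For a dataset $D$, let

$$
q_\pi(D)=\prod_{i=1}^N\prod_{t=1}^H\pi_t(a_t^i\mid s_t^i)\in[0,1].
$$

This quantity has two meanings. First, it is the probability that a list entry $\pi$ agrees with $D$. Second, it is the density of $D\sim\pi$ with respect to a measure that does not depend on $\pi$.

To see the second point, let $m$ be $|\mathcal A|^{NH}$ times the law of $N$ rollouts with uniformly random actions. The transition kernels are the same under every policy, so for every bounded measurable $\varphi$,

$$
\mathbb E_{D\sim\pi}\,\varphi(D)=\int\varphi\, q_\pi\,dm. \tag{3}
$$

A *score* is a function $\ell(D,\pi)\in[0,B]$, measurable in $D$. Let $c_\Lambda(D)$ be the expected score of $\mathrm{BC}_\Lambda(D)$ given $D$, where we charge $B$ if no entry agrees. Write $\pi\circ\Lambda$ for the list with $\pi$ prepended. Then

$$
c_\emptyset=B,\qquad c_{\pi\circ\Lambda}=q_\pi\,\ell(\cdot,\pi)+(1-q_\pi)\,c_\Lambda. \tag{4}
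$$

Define the potential

$$
\Psi(\Lambda)=\int(B-c_\Lambda)\,dm.
$$

**Lemma 2.** *For every list $\Lambda$ and every $\pi\in\Pi$,*

$$
\Psi(\pi\circ\Lambda)-\Psi(\Lambda)=\mathbb E_{D\sim\pi}\big[c_\Lambda(D)-\ell(D,\pi)\big]. \tag{5}
$$

*Moreover, $0\le\Psi\le B|\mathcal A|^{NH}$. If $\Pi$ is finite and deterministic, then also $\Psi\le B|\Pi|$, and prepending $\pi$ to a ranking has the same effect as moving it to the front.*

*Proof.* By (4), $c_\Lambda-c_{\pi\circ\Lambda}=q_\pi\,(c_\Lambda-\ell(\cdot,\pi))$. Integrating and using (3) gives (5). The first bound holds because $0\le c_\Lambda\le B$ and $m$ has total mass $|\mathcal A|^{NH}$.

In the deterministic case, $q_\pi\in\{0,1\}$, and $c_\Lambda(D)=B$ unless some policy agrees with $D$. Hence $B-c_\Lambda\le B\sum_\pi q_\pi$, and each $q_\pi$ integrates to one. Finally, a second copy of a deterministic policy is never the first entry to agree, so it can be deleted. ∎

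### A.2 Proofs of Theorem 1, Remark 1 and Lemma 1

Given an estimator, take $B=2H$ and

$$
\ell(D,\pi)=\mathbb E\big[\|\widehat E-J(\pi)\|\ \big|\ D\big],
$$

where the expectation is over the estimator's internal randomness. Then $\mathbb E_{D\sim\pi}\,\ell(D,\pi)=\mathrm{Err}(\widehat E,\pi)$.

The triangle inequality gives $d(\pi',\pi)\le\ell(D,\pi')+\ell(D,\pi)$ for all $\pi$, $\pi'$ and $D$. When no entry agrees with $D$, we use $d\le B$ instead. Therefore

$$
\mathrm{Risk}(\Lambda,\pi)\le\mathbb E_{D\sim\pi}\,c_\Lambda(D)+\mathrm{Err}(\widehat E,\pi).
$$

Substituting (5) gives the main inequality:

$$
\mathrm{Risk}(\Lambda,\pi)\le2\,\mathrm{Err}(\widehat E,\pi)+\Psi(\pi\circ\Lambda)-\Psi(\Lambda). \tag{6}
$$

**Theorem 1(a).** Choose a ranking $\Lambda$ that maximizes $\Psi$. Moving any $\pi$ to the front cannot increase $\Psi$, so (6) gives the claim for every $\pi$.

It follows that $\min_\Lambda\max_\pi\mathrm{Risk}(\Lambda,\pi)\le2\max_\pi\mathrm{Err}(\widehat E,\pi)$ for every estimator. Taking the infimum over estimators gives the bound $2\mathfrak M_N(P)$.

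For sharpness, take $\mathsf M_{1,1}$ with $N\ge2$. Its two policies are at distance $2/N$, and $z$ is unseen with probability $\alpha=(1-1/N)^N$. Either ranking has risk $2\alpha/N$ on the expert it ranks second. The learner that plays a uniformly random action at an unseen $z$ has risk $\alpha/N$ on both experts.

**Theorem 1(b).** The potential is bounded, so some finite list has potential within $\eta$ of the supremum over all finite lists. For this list, $\Psi(\pi\circ\Lambda)-\Psi(\Lambda)\le\eta$ for every $\pi$. Apply (6).

**Lemma 1.** Sum (6) over the pairs $(\Lambda_j,\pi_j)$. The potential differences telescope to at most $2H|\Pi|$, by Lemma 2.

**Remark 1.** Take $B=1$ and $\ell(D,\pi)=\Pr(\|\widehat E-J(\pi)\|>\epsilon\mid D)$. Then

$$
\mathbb 1\big(d(\pi',\pi)>2\epsilon\big)\le\ell(D,\pi')+\ell(D,\pi).
$$

By (5), a ranking that maximizes $\Psi$ has $\mathbb E_{D\sim\pi}\,c_\Lambda(D)\le\mathbb E_{D\sim\pi}\,\ell(D,\pi)$ for every $\pi$. Combining the two inequalities proves the claim. ∎

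### A.3 Proof of Theorem 2

Index the pairs $(P,N)$ with $P\in\mathbf P$ and $b\le N\le N_{\max}$ by $j$. For each pair, choose an estimator on $\lfloor N/b\rfloor$ demonstrations with worst-case error at most $\epsilon_j/4$, where

$$
\epsilon_j=4\,\mathfrak M_{\lfloor N/b\rfloor}(P)+\xi/2.
$$

Run it independently on $b$ disjoint blocks of $D_N$. Say that a policy *fails* if at least half of the $b$ estimates are more than $\epsilon_j$ from its moments in $P$. Let $\ell_j(D_N,\pi)$ be the conditional probability that $\pi$ fails.

When $\pi$ is the expert, Markov's inequality shows that each estimate is too far with probability at most $1/4$. Write $\mathbb E^j_\pi$ for expectation over $N$ rollouts of $\pi$ in $P$. Hoeffding's inequality gives $\mathbb E_\pi^j\,\ell_j(D_N,\pi)\le e^{-b/8}$. By the choice of $b$,

$$
\sum_j\mathbb E^j_\pi\,\ell_j(D_N,\pi)\le\delta/3.
$$

Let $c^j_\Lambda$ and $\Psi_j$ be defined from the score $\ell_j$, with $B=1$. Choose a finite list for which $\sum_j\Psi_j$ is within $\delta/3$ of its supremum. Summing (5) over $j$ gives

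$$
\sum_j\mathbb E^j_\pi\,c^j_\Lambda(D_N)\le2\delta/3\qquad\text{for every }\pi\in\Pi.
$$

If neither of two policies fails, some estimate is within $\epsilon_j$ of both, so their distance is at most $2\epsilon_j$. Consequently, for the pair $j=(P,N)$,

$$
\Pr\big(d_P(\mathrm{BC}_\Lambda(D_N),\pi)>2\epsilon_j\big)\le\mathbb E^j_\pi\big[c^j_\Lambda(D_N)+\ell_j(D_N,\pi)\big].
$$

The right sides sum to at most $\delta$. A union bound over $N$ completes the proof. ∎

### A.4 Proof of Proposition 1

**(a)** For a demonstration, let $Y$ be its action at $z$ if it visits $z$ by time $k$, and let $Y=0$ otherwise. Then $\mathbb EY=G(u)$ and $\mathbb EY^2=k/N$. The average of $N$ copies estimates $G(u)$ with expected absolute error at most $\sqrt k/N$. Every $J_f(u)$ is a known multiple of $G(u)$, with coefficient at most $n$ in absolute value. This proves (a).

**(b)** At least $k/2$ of the first $k$ defaults equal a common value $a$. Take the expert $u\equiv-a$. At each of these times, $z$ is unseen with probability $(1-1/N)^N\ge1/4$. All errors have the same sign, so by (2) the expected gap is at least

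$$
n\cdot\frac2N\cdot\frac k2\cdot\frac14=\frac{nk}{4N}.
$$

**(c)** We first recall tabular RE. It splits $D$ into halves $D_1,D_2$ and fits a consistent policy $\pi^0$ to $D_1$. Let $\mathcal P_t$ indicate that each of the first $t$ states of a trajectory occurs in $D_1$ at the same time step. With unlimited replay, the estimate is

$$
\widehat E(f)=\sum_{t=1}^H\Big(\mathbb E_{\pi^0}\big[f_t(s_t,a_t)\,\mathcal P_t\big]+\mathbb E_{D_2}\big[f_t(s_t,a_t)(1-\mathcal P_t)\big]\Big), \tag{7}
$$

where $\mathbb E_{D_2}$ is the empirical average. RE returns a minimizer of $\|\widehat E-J(\pi)\|$ over $\Pi$. MM is the case $\mathcal P_t\equiv0$ and $D_2=D$. The first expectation in (7) is unchanged if $\pi^0$ is replaced by the expert, since the two agree on the states in $D_1$.

Take the expert $u\equiv-1$, so that $G(u)=-k/N$. States and prefix weights are constant from time $n+1$ onward. Both methods therefore minimize $|G(u')-\widehat G|$ for a single number $\widehat G$. Conditionally on $D_1$ in the case of RE,

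$$
\widehat G=-\frac kN+\frac{X}{|D_2|},\qquad X=\sum_{i\in D_2}(W_i-\mathbb EW_i),
$$

where the $W_i$ are independent copies of $W=g(s_H)(1-\mathcal P_H)$.

Let $v=\Pr(W\ne0)$, so that $v\le n/N\le1/2$. For MM, $v=n/N$. For RE, $v\ge U/N$, where $U$ counts the times $t\le n$ at which $z$ is missing from $D_1$. Since $\mathbb E[n-U]\le n/2$, Markov's inequality gives $U\ge n/4$ with probability at least $1/3$.

On this event, and always for MM,

$$
\mathrm{Var}(W)\ge v-v^2\ge\frac{n}{8N},\qquad\text{so}\qquad \sigma^2:=\mathrm{Var}(X)\ge\frac n{16}.
$$

The summands of $X$ are bounded by $2$, and $k\le\sqrt n\le4\sigma$. The Berry–Esseen theorem gives

$$
\Pr(X>k)\ge\Phi(-4)-O(n^{-1/2}),
$$

where $\Phi$ is the standard normal distribution function. For large $n$, this is at least a positive constant.

If $X>k$, then $\widehat G>0$. The attainable values of $G$ are symmetric about zero, so every minimizer has $G(u')\ge0$. By (2), its gap is at least $nk/N$. ∎

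### A.5 Proof of Corollary 1

By Theorem 1, with $\eta=H/N$ in part (b), it suffices to exhibit estimators with the stated errors. Clipping an estimate to $[-H,H]$ can only reduce its error. Split $D$ into halves $D_1,D_2$.

**(a)** We use (7) and the argument of Rajaraman et al. (2020). Given $D_1$, let

$$
\mu_t(s)=\Pr_{\pi^E}(s_t=s,\ \mathcal P_t=0),\qquad p=\Pr_{\pi^E}(\mathcal P_H=0).
$$

Let $\hat\mu_t$ be the empirical version of $\mu_t$ on $D_2$. The expert is deterministic, so the error of (7) is at most $\sum_{t,s}|\hat\mu_t(s)-\mu_t(s)|$. By Cauchy–Schwarz, its conditional expectation is at most

$$
\sum_{t,s}\sqrt{2\mu_t(s)/N}\le H\sqrt{2|\mathcal S|p/N}.
$$

A state-time pair of probability $x$ contributes at most $x(1-x)^{N/2}\le2/N$ to $\mathbb Ep$. Hence $\mathbb Ep\le\min\{1,2|\mathcal S|H/N\}$, and Jensen's inequality finishes the proof.

**(b)** We use a control variate, in the manner of doubly robust and prediction-powered estimation (Jiang & Li, 2016; Angelopoulos et al., 2023). Train the $H$ classifiers on $D_1$ to obtain a deterministic policy $\pi^0$. Condition on $D_1$ and on any randomness used in training.

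For each trajectory $\tau\in D_2$, construct a trajectory $\tau'$ as follows. Copy $\tau$ up to the first state at which its action differs from that of $\pi^0$. From that state, follow $\pi^0$ with fresh transitions. If no such state exists, set $\tau'=\tau$.

Every action of $\tau'$ is the action of $\pi^0$. Every transition, whether copied or fresh, has the correct conditional law. Thus $\tau'$ is distributed as a rollout of $\pi^0$. By a union bound over time, the conditional probability $p=\Pr(\tau'\ne\tau)$ satisfies $\mathbb Ep\le\sum_t\mathcal E_t$.

Define

$$
\widehat E(f)=J_f(\pi^0)+\sum_{t=1}^H\mathbb E_{D_2}\big[f_t(s_t,a_t)-f_t(s'_t,a'_t)\big].
$$

For each $t$ and $f_t$, the bracket has mean $\mathbb E_{\pi^E}f_t-\mathbb E_{\pi^0}f_t$, absolute value at most $2$, and second moment at most $4p$. By Bernstein's inequality and the corresponding maximal inequality (Boucheron et al., 2013, Chapter 2), the expected largest deviation of its average over $f_t\in\mathcal F_t$ is

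$$
\lesssim\sqrt{\frac{p\log(2F_{\max})}{N}}+\frac{\log(2F_{\max})}{N}.
$$

Sum over $t$ and apply Jensen's inequality to $p$. ∎

### A.6 Proof of Theorem 3

For a large enough $C$, Hoeffding's inequality and a union bound show that the following both hold with probability at least $1-\delta$.

- For every $\pi$, $t$ and $f_t\in\mathcal F_t$, the empirical mean of $f_t$ under $\pi$ is within $\eta/(32H)$ of its expectation. Hence $|\tilde d-d|\le\eta/16$.
- For each of the $|\Pi|!\cdot|\Pi|$ pairs $(\Lambda,\pi)$, the average of $d(\mathrm{BC}_\Lambda(D_{\pi,i}),\pi)$ over $i$ is within $\eta/16$ of $\mathrm{Risk}(\Lambda,\pi)$.

On this event, $|\widetilde R-\mathrm{Risk}|\le\eta/8$ for all rankings and policies, including those the algorithm selects.

Write $\mathfrak M=\mathfrak M_N(P)$, and choose an estimator with worst-case error at most $\mathfrak M+\eta/8$. By Lemma 1 and the choice of $T$,

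$$
\widehat R\le\frac1T\sum_{j=1}^T\mathrm{Risk}(\Lambda_j,\pi_j)+\frac\eta8
\le2\mathfrak M+\frac\eta4+\frac\eta2+\frac\eta8
=2\mathfrak M+\frac{7\eta}8.
$$

Since $\widehat R=\max_\pi\widetilde R(\widehat\Lambda,\pi)$, the worst-case risk of $\widehat\Lambda$ is within $\eta/8$ of $\widehat R$. It is therefore at most $2\mathfrak M+\eta$. It is also at least $\mathfrak M$, by the definition of $\mathfrak M$, which gives the lower bound on $\widehat R$. ∎

### A.7 Proof of Theorem 4

We use $k$ copies of the standard combination lock. The initial state is the root of tree $i\in\{1,\dots,k\}$ with probability $1/N$ for each $i$. Otherwise it is an absorbing state $o$.

Inside a tree, the state records $i$ and the binary actions taken so far. After $h$ actions in tree $i$, the episode moves to $s_+$ if these actions spell the key $\theta_i\in\{0,1\}^h$, and to $o$ otherwise. The family of MDPs is indexed by $\theta=(\theta_1,\dots,\theta_k)$.

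A policy in $\Pi$ plays one fixed word in each tree, so $|\Pi|=2^{hk}$. The moments are $\pm\mathbb 1_{s_+}$ at the final step and zero at earlier steps.

Every policy reaches $s_+$ with probability at most $k/N$. The empirical frequency of $s_+$ therefore has variance at most $k/N^2$, and $\mathfrak M_N(P)\le\sqrt k/N$. The required gap is thus at most

$$
\frac{C(\sqrt k+1)}{N}\le\frac{2C\sqrt k}{N}<\frac{k}{8N}. \tag{8}
$$

Suppose an algorithm always makes at most $Q\le2^{h-1}-1$ queries. Draw $\theta$ uniformly, and let the expert play $\theta_i$ in tree $i$.

Fix $i$. With probability $(1-1/N)^N\ge1/4$, no demonstration enters tree $i$. Condition on such demonstrations and on the other keys. Also condition on all randomness in the algorithm, in the simulator, and in one rollout of the returned policy from root $i$. The key $\theta_i$ remains uniform.

Consider the run in which every word in tree $i$ leads to $o$, stopping it if it attempts more than $Q$ queries. This run tests at most $Q$ words in that tree, and the final rollout plays at most one more. Unless $\theta_i$ is among these words, the real run is identical and its rollout misses $s_+$. The returned policy therefore reaches $s_+$ from root $i$ with conditional probability at most $(Q+1)/2^h\le1/2$.

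The expert always reaches $s_+$ from root $i$. Summing over $i$, the expected gap, averaged over $\theta$, is at least

$$
k\cdot\frac1N\cdot\frac14\cdot\frac12=\frac{k}{8N}.
$$

This contradicts (8) for some $\theta$. Hence the algorithm needs at least $2^{h-1}=\frac12|\Pi|^{1/k}$ queries. ∎
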